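# A SHORT PROOF OF DECOMPOSABILITY IN THE MARGINAL PROBLEM

Claude

*Autonomous unpublished manuscript*

Let finitely many finite-valued variables be covered by a system of sets with the running intersection property, and let each prescribed marginal be defined within one of these sets. Jiroušek proved that the maximum entropy solution of such a marginal problem, if the problem is solvable, is decomposable with respect to the system. He also proved that the Iterative Proportional Fitting Procedure preserves decomposability, its steps being assumed defined. We derive both theorems from one four-point identity. The argument consists of one induction and one derivative. It allows zero probabilities and relies on no quoted result.

## 1. INTRODUCTION

A probabilistic expert system has to combine several low-dimensional distributions into one joint distribution. The usual choice is the extension with the largest Shannon entropy. It is the limit of the *Iterative Proportional Fitting Procedure* (IPFP) of Deming and Stephan [2] started from the uniform distribution, as Csiszár [1] proved.

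The joint distribution is usually too large to store. Malvestuto [14] reduced the cost by splitting the problem into parts. Jiroušek [8, Theorems 1 and 2] placed the prescribed marginals inside a system of sets with the running intersection property. He showed that the optimal distribution is then decomposable, and so is every approximation computed from a decomposable start. Each of them can therefore be stored through its marginals on these sets (see also [9]).

This paper gives a simpler proof of these two theorems. We replace decomposability by the condition that two samples of size two with the same marginal counts are equally probable. A step of IPFP visibly preserves this condition, and a distribution violating it gains entropy when a little mass is moved.

The condition itself is known. Its equations are the quadratic binomials of algebraic statistics, and the fact that they describe decomposable models follows from the work of Dobra [3], Hoşten and Sullivant [7], and Geiger, Meek and Sturmfels [4]. Samples of size two with equal marginal counts were studied by Hara, Aoki and Takemura [6]. It is also classical that proportional fitting preserves cross-product ratios (Mosteller [15]) and that maximizing entropy removes unconstrained interactions (Good [5]). Our contribution is a proof of the characterization by summing one identity in two ways, together with the deduction of both theorems from it. Section 6 compares this with the earlier arguments.

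## 2. THE MARGINAL PROBLEM AND PROPORTIONAL FITTING

Let $V=\{X_1,\dots,X_N\}$ be a set of variables with finite ranges. For $S\subset V$, write $\mathbf X_S$ for the product of the ranges of the variables in $S$, so that $\mathbf X_\emptyset$ is a single point. The projection of a point $x$ to $\mathbf X_S$ is denoted by $x_S$, and the corresponding marginal of a distribution $P$ by $P^S$.

Given a system $\theta=\{P_{S_1},\dots,P_{S_K}\}$ of distributions on $\mathbf X_{S_1},\dots,\mathbf X_{S_K}$, let $\Pi_\theta$ be the set of distributions $P$ on $\mathbf X_V$ with $P^{S_k}=P_{S_k}$ for all $k$. If $\Pi_\theta\neq\emptyset$, then $P_\theta$ denotes an element of it maximizing

$$H(P)=-\sum_x P(x)\log P(x)\qquad(0\log 0=0).$$

Starting from a distribution $P_0$, IPFP computes

$$P_i=P_{i-1}\,\frac{P_{S_k}}{P_{i-1}^{S_k}},\qquad k=((i-1)\bmod K)+1. \tag{1}$$

We keep the conventions of [8]: $0/0=1$, and a ratio is formed only if its numerator vanishes wherever its denominator does. Thus step (1) is *defined* when $P_{S_k}\ll P_{i-1}^{S_k}$, and $P_i$ is then a distribution.

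## 3. DECOMPOSABLE AND BALANCED DISTRIBUTIONS

Let $\zeta=(R_1,\dots,R_J)$ be a *cover* of $V$, that is, a system of subsets whose union is $V$. For $j\ge2$ put

$$T_j=R_j\cap(R_1\cup\dots\cup R_{j-1}).$$

The cover has the *running intersection property* if each $T_j$ lies in some $R_l$ with $l<j$. A distribution $P$ on $\mathbf X_V$ is *decomposable* with respect to such a cover if

$$P=P^{R_1}\prod_{j=2}^J\frac{P^{R_j}}{P^{T_j}}. \tag{2}$$

**Definition.** Two pairs $(x,y)$ and $(u,v)$ of points of $\mathbf X_V$ are *$\zeta$-equivalent* if

$$\{x_R,y_R\}=\{u_R,v_R\}\quad\text{for every }R\in\zeta .$$

A real function $f$ on $\mathbf X_V$ is *$\zeta$-balanced* if $f(x)f(y)=f(u)f(v)$ for all $\zeta$-equivalent pairs.

Clearly, a function depending only on the variables of one set $R\in\zeta$ is balanced, and a product of balanced functions is balanced.

**Lemma.** Let $\zeta$ be a cover of $V$ with the running intersection property. A distribution $P$ is decomposable with respect to $\zeta$ if and only if it is $\zeta$-balanced.

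*Proof.* Each factor in (2) depends only on one $R_j$, so a decomposable distribution is balanced.

For the converse we use induction on $J$, the case $J=1$ being trivial. Put $\zeta'=(R_1,\dots,R_{J-1})$, $U=R_1\cup\dots\cup R_{J-1}$ and $T=T_J$. Write a point of $\mathbf X_V$ as $(x,a)$ with $x\in\mathbf X_U$ and $a\in\mathbf X_{V\setminus U}$. Its projection to $R_J$ is $(x_T,a)$.

Let $(x,y)$ and $(u,v)$ be $\zeta'$-equivalent pairs in $\mathbf X_U$. Since $T$ lies in a member of $\zeta'$, we may name $u$ and $v$ so that $x_T=u_T$ and $y_T=v_T$. Appending any $a$ to $x,u$ and any $b$ to $y,v$ then gives $\zeta$-equivalent pairs, whence

$$P(x,a)\,P(y,b)=P(u,a)\,P(v,b). \tag{3}$$

Summing (3) over $a$ and $b$ shows that $P^U$ is $\zeta'$-balanced. By induction, $P^U$ is decomposable with respect to $\zeta'$.

Whenever $y_T=x_T$, we may also take $(u,v)=(y,x)$ in (3). Summing over all such $y$ and all $b$ gives

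$$P(x,a)\,P^T(x_T)=P^{R_J}(x_T,a)\,P^U(x).$$

Hence $P=P^U\,[P^{R_J}/P^T]$. This holds also where $P^T=0$, since $P$ and $P^U$ vanish there. Substituting the decomposition of $P^U$ yields (2). □

**Remark.** Being balanced does not depend on the order of the sets. So if (2) holds for one ordering with the running intersection property, it holds for all of them, and nothing is lost by fixing such an ordering below.

## 4. THE MAXIMUM ENTROPY SOLUTION

We first apply the Lemma to the optimal distribution.

**Theorem 1.** Suppose that $\Pi_\theta\ne\emptyset$. Let $\zeta$ be a cover of $V$ with the running intersection property such that every $S_k$ lies in some $R_j$. Then $P_\theta$ is decomposable with respect to $\zeta$.

*Proof.* Otherwise, by the Lemma, there are $\zeta$-equivalent pairs with $P_\theta(x)P_\theta(y)>P_\theta(u)P_\theta(v)$. Writing $\delta_z$ for the unit mass at $z$, put

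$$Q_t=P_\theta+t\,(\delta_u+\delta_v-\delta_x-\delta_y).$$

Since the pairs are equivalent, $Q_t$ has the same marginals as $P_\theta$ on every $R_j$, hence on every $S_k$. Both $P_\theta(x)$ and $P_\theta(y)$ are positive. Thus for all sufficiently small $t>0$ the function $Q_t$ belongs to $\Pi_\theta$, is positive at $x,y,u,v$, and satisfies

$$\frac{d}{dt}H(Q_t)=\log\frac{Q_t(x)\,Q_t(y)}{Q_t(u)\,Q_t(v)}>0 .$$

As $H(Q_t)$ is continuous at $t=0$, we obtain $H(Q_t)>H(P_\theta)$ for these $t$, a contradiction. □

## 5. DECOMPOSABILITY OF THE ITERATES

To save memory during the computation, one needs the same conclusion for the intermediate distributions.

**Theorem 2.** Let $\zeta$ be a cover of $V$ with the running intersection property such that every $S_k$ lies in some $R_j$. If $P_0$ is decomposable with respect to $\zeta$, then so is every distribution $P_i$ defined by (1).

*Proof.* By the Lemma, $P_0$ is balanced. Each step (1) multiplies by a function depending only on the variables of one $R_j$. So every $P_i$ is balanced, and hence decomposable. □

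The uniform distribution is constant, hence balanced, and can always serve as $P_0$.

**Remark.** The statement in [8] also assumes that $\Pi_\theta\neq\emptyset$ and that $P_{S_k}\ll P_0^{S_k}$ for all $k$. The proof above needs neither assumption. That the steps are defined is a standing convention in [8], so it is no new restriction.

All steps are defined whenever some $Q\in\Pi_\theta$ satisfies $Q\ll P_0$, in particular when $\Pi_\theta\ne\emptyset$ and $P_0$ is uniform. Indeed, $Q\ll P_{i-1}$ gives $P_{S_k}=Q^{S_k}\ll P_{i-1}^{S_k}$. The multiplier in (1) is then positive wherever $Q$ is, so $Q\ll P_i$.

## 6. COMPARISON WITH EARLIER PROOFS

We know of three other routes to these theorems.

(a) *The original proof.* In [8], Theorem 1 rests on Kellerer's extension theorem [10], the chain rule for entropy, the inequality for conditional entropies, and uniqueness of the maximizer. Theorem 2 has a separate proof. It uses the facts that a running intersection ordering can begin with any chosen set [16] and that (2) survives the reordering. None of these is used here.

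(b) *Products of potentials.* In the theory of graphical models [11, 12], one shows by successive elimination that a distribution which is a product of nonnegative functions on the sets $R_j$ satisfies (2). This gives Theorem 2 by an induction about as long as ours. It does not by itself give Theorem 1. When $P_\theta$ has zeros, it may be only a limit of products of functions on the sets $S_k$ (cf. [4]), so one needs a result such as Csiszár's convergence theorem [1] and a passage to the limit. Balance, in contrast, is checked directly at the maximizer, zeros included.

(c) *The entropy inequality.* One forms the right-hand side of (2) and proves by induction that it is a distribution with the same $R_j$-marginals as $P$. One then proves

$$H(P)\le\sum_{j=1}^J H(P^{R_j})-\sum_{j=2}^J H(P^{T_j})$$

and determines the case of equality (see [13, Proposition 3.9] for a recent version for positive density operators). Theorem 2 follows too, once a product of potentials is shown to maximize entropy for its own marginals. Our proof constructs no such extension and uses no information inequality, equality case or uniqueness statement. Entropy enters only through one derivative in Theorem 1, while the Lemma and Theorem 2 use arithmetic alone.
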